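# Convexity at the Truth Suffices: A Sharp Threshold for Posterior Sampling in Bayesian Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for posterior sampling usually constrain the Hessian of the log-posterior on the whole space, or require a starting point near the unknown signal. We show that neither is needed when the data follow the model. If the negative log-posterior is strictly convex at the true signal, with high probability at each stage of an annealing path, then annealed Langevin dynamics samples the posterior in total variation in polynomial time. An $L^2$-accurate prior score suffices. For nonlinear forward maps and strongly log-concave priors, we reduce this hypothesis to two numbers evaluated at prior samples: a ratio $\lambda$ of curvature to slope, and an alignment parameter $\omega$. Sampling takes polynomial time at every inverse-polynomial noise level if $\lambda<1$ and $\omega$ is a small multiple of $1/\log d$. Unconditional query lower bounds show that the constant $1$ and the order $1/\log d$ are both optimal. The same principle gives a guarantee for linear problems with multimodal diffusion priors.

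## 1 Introduction

A Bayesian inverse problem concerns a signal $X\in\mathbb R^d$, drawn from a prior $\pi=e^{-V}$ and observed through
$$Y=F(X)+\sigma Z,\qquad Z\sim N(0,I_n). \tag{1.1}$$
Reconstruction and uncertainty quantification both call for samples from the posterior $q(\cdot\,|\,Y)$. Its potential has Hessian
$$\nabla^2V(x)+\frac1{\sigma^2}DF(x)^\top DF(x)-\frac1{\sigma^2}\sum_{a=1}^n\{Y-F(x)\}_a\nabla^2F_a(x). \tag{1.2}$$

Chang et al. (2025) analyze a diffusion sampler driven by a learned prior score. They assume that (1.2) is bounded below by $-\alpha I$ at every $x$, and that $2\alpha V_{\rm SG}^2<1$, where $V_{\rm SG}$ is a sub-Gaussian scale of the prior. Their bounds contain powers of the condition number $\kappa_Y$, the ratio of the maximal likelihood to the evidence. Both quantities deteriorate as the data become informative. For nonlinear $F$ the constant $\alpha$ can grow like $\sigma^{-2}$, and $\mathbb E\log\kappa_Y$ is at least the mutual information between $X$ and $Y$.

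There is one point at which (1.2) is easy to understand. At $x=X$ the residual is pure noise, so the Hessian is a Gaussian random matrix given $X$. Nickl and Wang (2024) exploit convexity near this point, but their sampler must be initialized there. Two questions follow.

- *Can convexity at the true signal give an efficient sampler when the location of that signal is unknown?*
- *How nonlinear can $F$ be before posterior sampling becomes intractable at some noise level?*

### 1.1 Contributions

(i) We prove that convexity at the truth, along a path of degraded versions of the problem, implies polynomial-time posterior sampling (Theorem 4.1). Away from the truth the target potential need only be smooth. No condition number enters, and the score error is measured in $L^2$.

(ii) We determine the admissible nonlinearity. For a prior with $\nabla^2V\succeq I$, the governing condition is
$$\sum_a(\nabla^2F_a)^2\preceq\lambda\,DF^\top DF\quad\text{at typical prior samples.}$$
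When the Hessians are weakly aligned, every $\lambda<1$ gives polynomial time (Theorem 4.2), while every $\lambda>1$ admits problems requiring $2^{\Omega(d/\log^2d)}$ evaluations of $F$. Without the alignment condition, the threshold has order $1/\log d$ (Theorem 5.1).

(iii) For linear measurements and Gaussian-smoothed bounded priors, we obtain polynomial time under a condition on the Jacobian of the denoiser at typical noisy samples (Corollary 4.3). The number of modes of the prior is unrestricted.

All guarantees are averaged over data generated by (1.1).

### 1.2 Notation and Organization

We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order. The letters $C,c$ denote positive universal constants. The *error* of a sampler with output law $\hat q(\cdot\,|\,Y)$ is $\mathbb E\|\hat q(\cdot\,|\,Y)-q(\cdot\,|\,Y)\|_{\rm TV}$. It equals the total variation distance between the laws of $(\text{output},Y)$ and $(X,Y)$.

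Section 2 defines annealing paths. Section 3 gives the algorithm and a test for convexity at the truth. Sections 4 and 5 state the upper and lower bounds, and Section 6 discusses their scope. Related work, examples and proofs appear in the appendices.

## 2 Preliminaries

### 2.1 Annealing paths

An *annealing path* is a process $(X_t,Y_t)_{t\in[0,1]}$ with $(X_1,Y_1)=(X,Y)$, such that $(Y_t)$ can be simulated conditionally on $Y$. The sampler never sees $(X_t)$. Write $q_t(\cdot\,|\,Y_t)\propto e^{-U_t}$ for the conditional density of $X_t$ given $Y_t$, so that $U_t$ is a random potential determined by $Y_t$. The *Hessian at the truth* is
$$H_t:=\nabla^2U_t(X_t).$$
In the two paths below, $W$ is a standard Brownian motion.

**The noise path.** Take $W$ independent of $X$, with $W_1=Z$. Set $X_t=X$ and $Y_t=tF(X)+\sigma W_t$. Given $Y$, this is a Brownian bridge, and
$$U_t(x)=V(x)+\sigma^{-2}\big\{t|F(x)|^2/2-\langle Y_t,F(x)\rangle\big\}.$$
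Put $G=DF^\top DF$, $A_a=\nabla^2F_a$ and $\beta=t/\sigma^2$. Then
$$H_t=\nabla^2V(X)+\beta G(X)-\sqrt\beta\sum_az_aA_a(X), \tag{2.1}$$
where $z\sim N(0,I_n)$ is independent of $X$.

**The diffusion path.** Suppose $F(x)=\Phi x$ is linear. Let $\pi_\tau=\nu*N(0,\tau I)=e^{-V_\tau}$, and let the prior be $\pi_{\tau_0}$. Let $\tau=\tau(t)$ decrease linearly from $\tau_1$ to $\tau_0$. With $W$ independent of $(X,Y)$, set
$$X_t=X+W_{\tau-\tau_0},\qquad Y_t=Y+\Phi W_{\tau-\tau_0}=\Phi X_t+\sigma Z.$$
Then $U_t(x)=V_\tau(x)+|Y_t-\Phi x|^2/(2\sigma^2)$. In terms of the denoiser $D_\tau(x)=x-\tau\nabla V_\tau(x)$,
$$H_t=\tau^{-1}\{I-\nabla D_\tau(X_t)\}+\sigma^{-2}\Phi^\top\Phi. \tag{2.2}$$

## 3 Annealed Langevin Dynamics and Convexity at the Truth

### 3.1 The sampler

Let $\hat b_t(x,Y_t)$ estimate $-\nabla U_t(x)$. On both paths it is obtained by replacing the prior score with a learned one.

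> **Algorithm 1: Annealed Langevin sampling**
>
> **Input:** data $Y$, an integer $m$, a stage length $S_0$, and a step size $h$ with $S_0/h\in\mathbb N$.
>
> 1. Simulate $Y_{t_0},\dots,Y_{t_m}$ given $Y$, where $t_i=i/m$.
> 2. Draw $x\sim q_0(\cdot\,|\,Y_0)$. On the noise path this is a prior sample.
> 3. For $i=0,\dots,m$, repeat $S_0/h$ times: $x\leftarrow x+h\,\hat b_{t_i}(x,Y_{t_i})+\sqrt{2h}\,\zeta$, with fresh $\zeta\sim N(0,I_d)$.
> 4. Return $x$.

The first assumption asks for an easy starting problem and polynomial smoothness.

**Assumption 1 (Regular path).** There are a constant $\Lambda\ge\max\{2,d\}$ and random variables $L$ and $M_{t,t'}$ such that, for all $t,t',x,x'$:

(i) $\nabla^2U_0(x)\succeq\Lambda^{-1}I$;

(ii) $\|\nabla^2U_t(x)\|\le L$ and $\|\nabla^2U_t(x)-\nabla^2U_t(x')\|\le L|x-x'|$, with $\mathbb EL\le\Lambda$;

(iii) $|X_t-X_{t'}|\le M_{t,t'}$ and $|\nabla U_t(x)-\nabla U_{t'}(x)|\le M_{t,t'}(1+|x|)$, with $\mathbb EM_{t,t'}^4\le\Lambda|t-t'|^2$;

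(iv) $\mathbb E(1+|X_t|)^{16}\le\Lambda$.

**Assumption 2 (Convexity at the truth).** For each $t\in[0,1]$, $\ \mathbb P(H_t\succeq\Lambda^{-1}I)\ge1-p$.

**Assumption 3 (Score error).** For each $t\in[0,1]$, $\ \mathbb E|\hat b_t(X_t,Y_t)+\nabla U_t(X_t)|^2\le\varepsilon_{\rm score}^2$.

On the noise path, $\varepsilon_{\rm score}$ is the $L^2(\pi)$ error of the learned prior score. On the diffusion path, it is the largest $L^2(\pi_\tau)$ error of the learned smoothed scores.

### 3.2 A test for convexity at the truth

We now verify Assumption 2 on the noise path by a condition that does not involve the data.

**Definition 3.1 (Tame points).** Let $\lambda,\omega>0$. A point $x$ is *$(\lambda,\omega)$-tame* if, for some $\theta\in[0,1)$, the matrices $A_a=A_a(x)$ and $\Gamma=(1-\theta)\{G(x)+\theta\sigma^2I\}$ satisfy
$$\sum_aA_a^2\preceq\lambda\Gamma, \tag{3.1}$$
$$\sum_{a,b}\langle A_av_b,A_bv_a\rangle\le\omega\sum_a\langle v_a,\Gamma v_a\rangle\quad\text{for all }v_1,\dots,v_n\in\mathbb R^d. \tag{3.2}$$

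With $\theta=0$ the definition is independent of the noise level, and (3.1) reads
$$\mathbb E_{g\sim N(0,I_d)}\big|D^2F(x)[v,g]\big|^2\le\lambda\,|DF(x)v|^2\quad\text{for all }v.$$
Positive $\theta$ accommodates a degenerate $G$. For instance, $\theta=1/2$ shows that $\sum_aA_a^2\preceq\lambda\sigma^2I/4$ implies (3.1), whatever the linear part of $F$.

The alignment $\omega$ can always be taken equal to $\lambda$. It is much smaller when the curvature is spread over many measurements.

**Lemma 3.2.** Inequality (3.1) implies (3.2) with $\omega=\lambda$. If $\Gamma\succeq g_0I$ with $g_0>0$, and $|\sum_az_aA_a|^2\le v_0|z|^2$ for all $z$, then (3.2) holds with $\omega=v_0/g_0$.

**Proposition 3.3 (Moment bound).** Let symmetric matrices $A_a$ and $\Gamma\succeq0$ satisfy (3.1) and (3.2). Suppose $P\succeq\gamma I+\gamma^{-1}\Gamma$ for some $\gamma>0$. For $z\sim N(0,I_n)$, set $\mathsf M=P^{-1/2}(\sum_az_aA_a)P^{-1/2}$. Then, for every integer $k\ge0$,
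$$\mathbb E\operatorname{tr}\mathsf M^{2k}\le d\,(\lambda+k\omega)^k.$$

**Proposition 3.4 (Convexity at tame points).** Suppose $\nabla^2V\succeq I$, and let $x$ be $(\lambda,\omega)$-tame with $\lambda<1$. On the noise path, for every $t$,
$$\mathbb P\Big(H_t\not\succeq\frac{1-\lambda}8I\ \Big|\ X=x\Big)\le2d\exp\Big\{-\frac{(1-\lambda)^2}{8\omega}\Big\}.$$

These three statements are proved in Appendix C.

## 4 Convergence Guarantee

### 4.1 From local convexity to sampling

**Theorem 4.1 (Convexity at the truth suffices).** There is a universal constant $C_0$ with the following property. Let $\varepsilon\in(0,1/2)$, and suppose Assumptions 1–3 hold with $p,\varepsilon_{\rm score}\le(\varepsilon/\Lambda)^{C_0}$. Then $m,S_0,h$ can be chosen, depending only on $\Lambda$ and $\varepsilon$, so that Algorithm 1 takes at most $(\Lambda/\varepsilon)^{C_0}$ steps and has error at most $\varepsilon$.

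The proof, in Appendix D, starts a Langevin diffusion for each $U_{t_i}$ at the true signal $X_{t_i}$ and drives all of them with one Brownian motion. Each is stationary, because the truth is a posterior sample, so each spends almost all its time at points of convexity. Consecutive diffusions therefore stay close, and each attracts its neighborhood. The sampler meets the first diffusion and is then passed from each one to the next.

### 4.2 Nonlinear forward maps

**Assumption 4.** The maps $F$ and $V$ are $C^3$, and $\nabla^2V\succeq I$. A constant $K\ge\max\{2,d,n,\sigma^{-1},|\mathbb EX|\}$ bounds $|F|$, the first three derivatives of $F$, and the second and third derivatives of $V$.

Maps whose derivatives grow polynomially reduce to this case. One multiplies $F$ by a smooth cutoff outside a ball of polynomial radius, which changes the law of $(X,Y)$ by an exponentially small amount. A prior given by a smooth generator is treated in its Gaussian latent space, by composing $F$ with the generator.

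**Theorem 4.2 (Sampling below the threshold).** There are universal constants $C_1,c_1>0$ with the following property. Suppose Assumption 4 holds, $\varepsilon\in(0,1/2)$, and
$$\lambda\le1-\frac1K,\qquad\omega\le\frac{c_1(1-\lambda)^2}{\log(K/\varepsilon)}.$$
Suppose that $X\sim\pi$ is $(\lambda,\omega)$-tame with probability at least $1-(\varepsilon/K)^{C_1}$, and that $\varepsilon_{\rm score}\le(\varepsilon/K)^{C_1}$. Then Algorithm 1 on the noise path achieves error at most $\varepsilon$. It uses one prior sample and at most $(K/\varepsilon)^{C_1}$ evaluations of $F$, $DF$ and the learned score.

By Lemma 3.2, condition (3.1) with $\lambda\le c/\log(K/\varepsilon)$ suffices on its own. When $\theta=0$, the noise level enters only through $K$. The theorem covers posteriors with deep spurious wells, for which the global condition $2\alpha V_{\rm SG}^2<1$ fails (Example B.1).

### 4.3 Diffusion priors

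**Corollary 4.3.** There is a universal constant $C_2$ with the following property. Let $\nu$ be any distribution on $\{|x|\le K\}$, where $K\ge\max\{2,d,\|\Phi\|,\sigma^{-1},\tau_0,\tau_0^{-1}\}$. Let $\varepsilon\in(0,1/2)$ and $\tau_1=4K^2/\varepsilon^2$. Suppose that, for each $\tau\in[\tau_0,2K^2]$,
$$\nabla D_\tau(x)\preceq(1-K^{-1})I+\tau\sigma^{-2}\Phi^\top\Phi \tag{4.1}$$
with probability at least $1-(\varepsilon/K)^{C_2}$ over $x\sim\pi_\tau$. Suppose also that $\varepsilon_{\rm score}\le(\varepsilon/K)^{C_2}$. Run Algorithm 1 on the diffusion path, using in Step 2 the Gaussian posterior associated with the prior $N(0,\tau_1I)$. Then it achieves error at most $\varepsilon$ in at most $(K/\varepsilon)^{C_2}$ steps.

At small noise, (4.1) is a null-space property: the Jacobian of the denoiser must be a contraction when compressed to $\ker\Phi$. In the measured directions it may expand strongly. Theorem 4.2 and Corollary 4.3 are proved in Appendix E.

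## 5 Lower Bounds

Consider randomized algorithms that know the prior, $\sigma$ and $Y$, and have unlimited computing time. They access $F$ through queries, each returning $F$ and all its derivatives at one point.

**Theorem 5.1 (Both thresholds are optimal).** For infinitely many $d$ there are families of problems with prior $N(0,I_d)$, satisfying Assumption 4 with $K=d^C$, that have the following properties. Tameness holds with $\theta=0$.

(i) For any fixed $\lambda>1$, there is a family in which $X$ is $(\lambda,C/\log^2d)$-tame with probability at least $1-e^{-c_\lambda\log^2d}$. Achieving error at most $1/2$ throughout the family requires at least $2^{d/(3\log^2d)}$ queries.

(ii) There is a family in which $X$ is $(C/\log d,\,C/\log d)$-tame with probability at least $1-e^{-cd}$. Achieving error at most $1/2$ throughout the family requires at least $2^{d^{1/3}}$ queries.

The proof is in Appendix F. Part (i) shows that the constant $1$ in Theorem 4.2 is exact. Part (ii) shows that the logarithm in the bound on $\omega$ is necessary, even when $\lambda\to0$.

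**Remark 5.2 (The whole path matters).** In family (i), Proposition 3.3 with $\Gamma=I$ and $P=2I$ gives $\|\sum_az_aA_a\|\le2+o(1)$ with high probability. By (2.1),
$$H_t\succeq\big\{(1-\sqrt\beta)^2-o(1)(\beta+\sqrt\beta)\big\}I.$$
The target posterior is therefore strongly convex at the truth. Convexity can fail only in a vanishing window around $\beta=1$, and only by a vanishing amount. That is enough to make sampling intractable.

## 6 Discussion

For data that follow the model, the Hessian at one random point per annealing stage can replace both a global curvature bound and an initializer. For strongly log-concave priors, the resulting test has optimal thresholds.

The results have limits. Unlike the theorem of Chang et al. (2025), they do not apply to an arbitrary fixed measurement. The proof of Theorem 4.1 shows that nearly all posterior mass lies in one basin of the Langevin flow. Other wells may be numerous and deep, but separated modes of comparable mass are outside its scope. We have not optimized the polynomial exponents. Finally, the lower bounds concern oracle access at inverse-polynomial noise, and the exact threshold at a prescribed constant noise level remains open.

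## Outline of Appendices

Appendix A reviews related work, and Appendix B gives examples. Appendix C proves the results of Section 3. Appendices D and E prove the convergence guarantees, and Appendix F proves the lower bounds.

## A Related Work

**Local convexity with a warm start.** Nickl and Wang (2024), Bohr and Nickl (2021) and Altmeyer (2022) obtain polynomial-time sampling from local curvature and an initializer. Wang (2026) constructs initializers for particular PDE models. Bandeira, Maillard, Nickl and Wang (2023) show that local chains can be exponentially slow from a cold start. These works treat a fixed signal. Averaging over the prior is what lets Theorem 4.1 dispense with the initializer.

**Learned priors and annealing.** Xun, Gupta and Price (2025) anneal by adding noise to the data. They treat linear maps and strongly log-concave priors with $L^4$-accurate scores. Their extension to locally log-concave priors requires an additional measurement close to the signal. Bruna and Han (2024) treat linear problems through a global log-concavity criterion, and Montanari and Wu (2023) use message passing in specific random models. Our diffusion path is close to the construction of Kawar, Vaksman and Elad (2021).

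General analyses of annealing assume weak Poincaré inequalities along the path (Huang et al., 2024) or finite Wasserstein action (Guo, Tao and Chen, 2025). Both are global properties of the intermediate laws, whereas Assumption 2 concerns one Hessian.

**Sources of the techniques.** Following a planted solution along a random homotopy is the idea behind the algorithm of Beltrán and Pardo (2011) for polynomial systems. It is also related to planting and state following in statistical physics (Zdeborová and Krzakala, 2016). We use coupling by change of measure (Arnaudon, Thalmaier and Wang, 2006), and handle score errors through exceptional sets as in Lee, Lu and Tan (2022).

Proposition 3.3 is a variant of the matrix concentration bounds of Tropp (2018) and Bandeira, Boedihardjo and van Handel (2023). Condition (3.1) is an averaged, infinitesimal relative of the tangential cone condition (Hanke, Neubauer and Scherzer, 1995). Its threshold parallels topological trivialization in isotropic random landscapes (Fyodorov, 2015). Encoding the inversion of a permutation in a posterior is due to Gupta et al. (2024).

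## B Examples

In both examples the prior is $N(0,I_d)$, and $\sigma^{-1}$ and $\varepsilon^{-1}$ are at most polynomial in $d$.

**Example B.1 (A quadratic map with a weak linear part).** Let $\mathcal Q_N(x)=xx^\top/\sqrt{2N}$ on $\mathbb R^N$. Its Hessians are $A_{ij}=(e_ie_j^\top+e_je_i^\top)/\sqrt{2N}$, and
$$G(x)=\frac{|x|^2I+xx^\top}N,\qquad\sum_{i,j}A_{ij}^2=\Big(1+\frac1N\Big)I,\qquad\Big|\sum_{i,j}z_{ij}A_{ij}\Big|^2\le\frac{2|z|^2}N. \tag{B.1}$$
Take $F(x)=(\sqrt\delta\,x,\mathcal Q_d(x))$ with fixed $\delta>0$. Outside an event of superpolynomially small probability, $X$ is tame with $\lambda=(1+\delta)^{-1}+o(1)$ and $\omega=O(1/d)$. Thus Theorem 4.2 applies.

The misfit $|F(x)-F(X)|^2$ equals $4\delta|X|^2$ at $x=-X$, and is at least $|X|^4/(2d)$ on the hyperplane orthogonal to $X$. For $\delta<1/8$ and small $\sigma$, the posterior therefore has a second well behind a barrier of order $d/\sigma^2$. Its Hessian at the origin has an eigenvalue of order $-\sigma^{-2}$.

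**Example B.2 (Single-index measurements).** Let $F_a(x)=\phi(\langle u_a,x\rangle)$, where the $u_a$ are independent uniform unit vectors and $d\log^2d\le n\le d^{O(1)}$. Suppose $\phi$ is nonconstant, with bounded second and third derivatives. Writing $\phi'_a,\phi''_a$ for the derivatives at $\langle u_a,x\rangle$,
$$G=\sum_a(\phi_a')^2u_au_a^\top,\qquad\sum_aA_a^2=\sum_a(\phi_a'')^2u_au_a^\top.$$
Apply sub-Gaussian covariance concentration (Vershynin, 2018) at fixed $x$, after truncating $(\phi_a')^2$, and then apply Fubini's theorem. For all but a vanishing fraction of designs, (3.1) holds at $X$ outside an event of superpolynomially small probability, with
$$\lambda=\max\bigg\{\frac{\mathbb E\phi''(g)^2}{\mathbb E\phi'(g)^2},\ \frac{\mathbb E\,g^2\phi''(g)^2}{\mathbb E\,g^2\phi'(g)^2}\bigg\}+o(1),\qquad g\sim N(0,1).$$
With $\mu=\max_{a\ne b}|\langle u_a,u_b\rangle|$, the left side of (3.2) is at most $\|\phi''\|_\infty^2(1+\mu\|\sum_au_au_a^\top\|)\sum_a|v_a|^2$. Hence $\omega=O(d/n+\sqrt{\log n/d})$. For intensity measurements with a reference, $\phi(u)=(u+b)^2$, we obtain $\lambda=(1+b^2)^{-1}+o(1)$. Theorem 4.2 then applies for every fixed $b\ne0$.

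## C Proofs for Section 3

**Proof of Lemma 3.2.** By Cauchy–Schwarz, the left side of (3.2) is at most $\sum_{a,b}|A_av_b|^2$, which gives the first claim. For the second, put $T_{ijl}=\sum_a(v_a)_i(A_a)_{jl}$. The left side of (3.2) equals $\sum_{i,j,l}T_{ijl}T_{lji}$, which is at most $|T|^2\le v_0\sum_a|v_a|^2$. ∎

**Proof of Proposition 3.3.** Let $\mathcal P_k$ be the space of $\mathbb R^d$-valued polynomials in $z$ of degree at most $k$, with the Gaussian inner product. The adjoint of $\partial_a$ is $\partial_a^*=z_a-\partial_a$, and $\partial_a\partial_b^*=\partial_b^*\partial_a+\delta_{ab}$. For $v\in\mathcal P_k$, set $Tv=\sum_aA_a\partial_a^*v$. Then
$$\mathbb E|Tv|^2=\sum_a\mathbb E|A_av|^2+\sum_{a,b}\mathbb E\langle A_a\partial_bv,A_b\partial_av\rangle\le(\lambda+k\omega)\,\mathbb E\langle v,\Gamma v\rangle.$$
The inequality uses (3.1), (3.2), and the Hermite bound $\sum_a\mathbb E|\partial_aw|^2\le k\,\mathbb E|w|^2$ for $w=\Gamma^{1/2}v$.

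Since $z_a=\partial_a+\partial_a^*$ and each $A_a$ is symmetric,
$$\Big|\mathbb E\Big\langle v,\sum_az_aA_av\Big\rangle\Big|=2|\mathbb E\langle v,Tv\rangle|\le\sqrt{\lambda+k\omega}\ \mathbb E\langle v,(\gamma I+\gamma^{-1}\Gamma)v\rangle.$$
Substitute $v=P^{-1/2}w$. The compression of multiplication by $\mathsf M$ to $\mathcal P_k$ is self-adjoint, so its norm is at most $\sqrt{\lambda+k\omega}$. Applied $k$ times to a constant unit vector $e$, this compression gives exactly $\mathsf M^ke$, because the degree never exceeds $k$. Thus $\mathbb E|\mathsf M^ke|^2\le(\lambda+k\omega)^k$. Summing over an orthonormal basis finishes the proof. ∎

**Proof of Proposition 3.4.** The matrices $\sqrt\beta A_a$ and $\beta\Gamma$ also satisfy (3.1) and (3.2). Take $\gamma=1-\theta$ and $P=I+\beta G$. Since $\beta\sigma^2\le1$, we have $\gamma I+\gamma^{-1}\beta\Gamma\preceq P$. With the corresponding $\mathsf M$, equation (2.1) gives $H_t\succeq(1-\|\mathsf M\|)P$.

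Put $\delta=(1-\lambda)/2$ and $k=\lfloor\delta/\omega\rfloor$, so that $\lambda+k\omega\le1-\delta$. Proposition 3.3 and Markov's inequality yield
$$\mathbb P\big(\|\mathsf M\|^2>1-\delta/2\big)\le d\Big(\frac{1-\delta}{1-\delta/2}\Big)^k\le de^{-k\delta/2}\le2de^{-\delta^2/(2\omega)}.$$
On the complementary event, $1-\|\mathsf M\|\ge\delta/4$. Since $P\succeq I$, the claim follows. ∎

## D Proof of Theorem 4.1

We use a localized form of Girsanov's theorem. In the lemma, $b$ is an $\mathcal F_0$-measurable drift. It is either Lipschitz in the current state or, as in an Euler scheme, a measurable function of the state at the last grid time.

**Lemma D.1.** Let $B$ be an $(\mathcal F_s)$-Brownian motion and let $u$ be progressively measurable. Let $R$ and $\tilde R$ have the same $\mathcal F_0$-measurable initial value and satisfy, on $[0,T]$,
$$dR=b_s(R)\,ds+\sqrt2\,dB,\qquad d\tilde R=\{b_s(\tilde R)+u_s\}\,ds+\sqrt2\,dB.$$
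Let $\Upsilon$ be $\mathcal F_0$-measurable, let $E$ be a Borel set, and put $\varpi=\mathbb P\{(R_T,\Upsilon)\in E\}$. For $0<a\le1$,
$$\mathbb P\big\{(\tilde R_T,\Upsilon)\in E,\ \|u\|_{L^2[0,T]}\le a\big\}\le\min\{2\sqrt\varpi,\ \varpi+a\}.$$

*Proof.* Let $\bar u$ be $u$ switched off when $\int|u|^2$ reaches $a^2$. Let $\bar R$ solve the second equation with $\bar u$ in place of $u$. Then $\bar R=\tilde R$ on $\{\|u\|_{L^2}\le a\}$. Define
$$\frac{d\mathbb Q}{d\mathbb P}=\exp\Big(-\frac1{\sqrt2}\int\langle\bar u,dB\rangle-\frac14\int|\bar u|^2ds\Big).$$
By Girsanov's theorem and pathwise uniqueness, $\mathbb Q\{(\bar R_T,\Upsilon)\in E\}=\varpi$. Moreover, $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{a^2/2}$ and $\mathrm{KL}(\mathbb P\|\mathbb Q)\le a^2/4$. The Cauchy–Schwarz and Pinsker inequalities give the two bounds. ∎

**Proof of Theorem 4.1.** It suffices to obtain error $14\varepsilon$. Set
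$$\bar L=\frac\Lambda\varepsilon,\qquad\rho=\frac\varepsilon{8\Lambda\bar L},\qquad S_0=1+\Big\lceil2\Lambda\log\frac{16\Lambda}{\varepsilon\rho}\Big\rceil,\qquad S=(m+1)S_0.$$
Abbreviate $U^i=U_{t_i}$ and $M_i=M_{t_{i-1},t_i}$, and let $\mu_i$ be the law of $(X_{t_i},Y_{t_i})$. *Stage $i$* is the time interval $[iS_0,(i+1)S_0]$.

*Step 1. Construct the coupling.* Draw $\xi_0\sim q_0(\cdot\,|\,Y_0)$ using fresh randomness. Let $B$ be a Brownian motion independent of $\xi_0$ and of the annealing path, both of which we include in $\mathcal F_0$. Define the ideal sampler by
$$d\xi_s=-\nabla U^i(\xi_s)\,ds+\sqrt2\,dB_s\quad\text{during stage }i.$$
For each $i$, define a reference process on all of $[0,S]$ by
$$dX_s^i=-\nabla U^i(X_s^i)\,ds+\sqrt2\,dB_s,\qquad X_0^i=X_{t_i}.$$
Given $Y_{t_i}$, this diffusion starts from its invariant law. Therefore
$$(X_s^i,Y_{t_i})\sim\mu_i\quad\text{for every }s. \tag{D.1}$$
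Likewise, $(\xi_s,Y_0)\sim\mu_0$ during stage $0$.

Call a time $s$ *$i$-bad* if $\nabla^2U^i(X_s^i)\not\succeq\Lambda^{-1}I$. Let $\mathcal G$ be the event on which the following hold:

1. $L\le\bar L$;
2. $\max_iM_i\le\{\Lambda/(\varepsilon m)\}^{1/4}$;
3. $\sum_i\int_0^S(1+|X_s^i|)^{16}ds\le(m+1)S\Lambda/\varepsilon$;
4. $|\xi_0-X_0|\le2\Lambda/\varepsilon$;
5. for every $i$, the $i$-bad times have Lebesgue measure at most $1/(4\bar L)$.

By Assumption 1, (D.1) and Markov's inequality, each of the first four conditions fails with probability at most $\varepsilon$. By Assumption 2 and (D.1), the fifth fails with probability at most $4\bar L(m+1)Sp$. We require this to be at most $\varepsilon$, so that $\mathbb P(\mathcal G)\ge1-5\varepsilon$.

Put $e_s^i=(\nabla U^i-\nabla U^{i-1})(X_s^{i-1})$, and write $\|\cdot\|_{16}$ for the norm of $L^{16}[0,S]$. On $\mathcal G$,
$$\|e^i\|_{16}\le\Big(\frac\Lambda{\varepsilon m}\Big)^{1/4}\Big(\frac{(m+1)^2S_0\Lambda}\varepsilon\Big)^{1/16}.$$
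The right side decays like $m^{-1/8}$. We can therefore fix $m\le(\Lambda/\varepsilon)^C$ so that, on $\mathcal G$,
$$M_i+2\Lambda\|e^i\|_{16}\le\rho/16\qquad(1\le i\le m). \tag{D.2}$$

*Step 2. Each reference process attracts its neighborhood.* Work on $\mathcal G$. Suppose that, on a subinterval of $[0,S]$ starting at $s_0$,
$$dR_s=\{-\nabla U^i(R_s)+e_s\}\,ds+\sqrt2\,dB_s.$$
Let $\Delta=R-X^i$, and assume $|\Delta_{s_0}|+2\Lambda\|e\|_{16}\le\rho/2$. We claim that
$$|\Delta_s|\le2\big\{e^{-(s-s_0)/(2\Lambda)}|\Delta_{s_0}|+2\Lambda\|e\|_{16}\big\}. \tag{D.3}$$

The Brownian terms cancel, so $\Delta$ is absolutely continuous. If $s$ is not $i$-bad, then $\nabla^2U^i\succeq(2\Lambda)^{-1}I$ on the ball of radius $\rho$ about $X_s^i$, because $\bar L\rho\le(2\Lambda)^{-1}$. At other times we use $\nabla^2U^i\succeq-\bar LI$. As long as $|\Delta_s|\le\rho$, it follows that
$$\frac d{ds}|\Delta_s|\le\Big(-\frac1{2\Lambda}+2\bar L\,\mathbf 1\{s\text{ is }i\text{-bad}\}\Big)|\Delta_s|+|e_s|\quad\text{a.e.}$$
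Hölder's inequality gives $\int_{s_0}^se^{-(s-v)/(2\Lambda)}|e_v|\,dv\le2\Lambda\|e\|_{16}$. Gronwall's inequality and condition 5 now yield (D.3), with $e^{1/2}$ in place of the leading $2$. That bound is strictly below $\rho$, so $|\Delta|$ never reaches $\rho$, and the claim follows.

*Step 3. The sampler follows the reference processes.* Apply (D.3) with $R=X^{i-1}$, $e=e^i$ and $s_0=0$. By (D.2), on $\mathcal G$,
$$\sup_{s\le S}|X_s^{i-1}-X_s^i|\le\rho/8. \tag{D.4}$$

We show by induction that $|\xi_s-X_s^i|\le\rho/8$ during the last unit of time of stage $i$. For $i=0$, global convexity gives $|\xi_s-X_s^0|\le e^{-s/\Lambda}|\xi_0-X_0|$, and the choice of $S_0$ suffices.

Suppose the statement holds for $i-1$. By (D.4), $|\xi_s-X_s^i|\le\rho/4$ on $[iS_0-1,iS_0]$. Applying (D.3) with $R=\xi$ and $e=0$ gives $|\xi_s-X_s^i|\le(\rho/2)e^{-(s-iS_0)/(2\Lambda)}$ during stage $i$. This is at most $\rho/8$ in the last unit of time, which closes the induction. In particular, on $\mathcal G$,
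$$|\xi_s-X_s^i|\le\rho/2\qquad\text{for }i\ge1\text{ and }s\in[iS_0-1,(i+1)S_0]. \tag{D.5}$$

*Step 4. Pass from distances to probabilities.* Fix $i\ge1$ and a time $s_*$ in stage $i$. On $[s_*-1,s_*]$, set
$$\Delta_s=\xi_s-X_s^i,\qquad\tilde R_s=X_s^i+(s-s_*+1)\Delta_s.$$
This process starts at $X_{s_*-1}^i$ and ends at $\xi_{s_*}$. It solves the Langevin equation for $U^i$ with the additional adapted drift
$$u_s=\Delta_s+(s-s_*+1)\dot\Delta_s+\nabla U^i(\tilde R_s)-\nabla U^i(X_s^i).$$

On $\mathcal G$ we have $|\dot\Delta_s|\le\bar L\rho/2+|e_s^i|$. During stage $i$ this follows from (D.5). During stage $i-1$ it follows by inserting $\nabla U^{i-1}(X_s^{i-1})$ and $\nabla U^i(X_s^{i-1})$, and using Step 3. Hence
$$\|u\|_{L^2[s_*-1,s_*]}\le2\bar L\rho+\|e^i\|_{16}\le\varepsilon\quad\text{on }\mathcal G.$$
Lemma D.1 and (D.1) give, for every Borel set $E$,
$$\mathbb P\big(\mathcal G\cap\{(\xi_{s_*},Y_{t_i})\in E\}\big)\le\min\big\{2\sqrt{\mu_i(E)},\ \mu_i(E)+\varepsilon\big\}. \tag{D.6}$$
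The same bound holds in stage $0$ by stationarity. Taking $i=m$ and $s_*=S$ shows that the laws of $(\xi_S,Y)$ and $(X,Y)$ are within $6\varepsilon$ in total variation.

*Step 5. Control discretization and score error.* Let $\underline s=h\lfloor s/h\rfloor$. During stage $i$, the process $\xi$ solves the interpolated Euler equation of Algorithm 1 with the additional drift
$$u_s=-\nabla U^i(\xi_s)-\hat b_{t_i}(\xi_{\underline s},Y_{t_i}).$$
On $\mathcal G$,
$$|u_s|\le\bar L|\xi_s-\xi_{\underline s}|+|\hat b_{t_i}(\xi_{\underline s},Y_{t_i})+\nabla U^i(\xi_{\underline s})|. \tag{D.7}$$

Let $\bar\xi$ equal $\xi$ in stage $0$ and $X^i$ in stage $i\ge1$. A stationary reversible Langevin diffusion $R$ satisfies $\mathbb E|f(R_s)-f(R_0)|^2\le2s\,\mathbb E|\nabla f(R_0)|^2$, by the spectral theorem. Applied to the coordinates, this gives $\mathbb E|\bar\xi_s-\bar\xi_{\underline s}|^2\le2dh$. By (D.5), $|\xi_s-\xi_{\underline s}|\le|\bar\xi_s-\bar\xi_{\underline s}|+h$ on $\mathcal G$.

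Outside a further event of probability $\varepsilon$, the first term of (D.7) thus has $L^2[0,S]$ norm at most $\bar L(\sqrt{2dhS/\varepsilon}+h\sqrt S)$. We choose $h\ge(\varepsilon/\Lambda)^C$ so that this is at most $\varepsilon/2$.

For the second term, put $\zeta=\varepsilon/(2\sqrt S)$. By Assumption 3, the set where the score error exceeds $\zeta$ has $\mu_i$-measure at most $\varepsilon_{\rm score}^2/\zeta^2$. By (D.6), the probability that $\mathcal G$ occurs and $\xi$ visits such a set at some grid time is at most $2S\varepsilon_{\rm score}/(h\zeta)$. We require this to be at most $\varepsilon$.

Altogether, $\|u\|_{L^2[0,S]}\le\varepsilon$ with probability at least $1-7\varepsilon$. By Lemma D.1, the joint law of the output and $Y$ is within $8\varepsilon$ of that of $(\xi_S,Y)$. With Step 4, the error is at most $14\varepsilon$.

The number of steps $S/h$ is polynomial in $\Lambda/\varepsilon$. The requirements on $p$ and $\varepsilon_{\rm score}$ were imposed after $m$ and $h$ were fixed, so they hold for a sufficiently large universal $C_0$. ∎

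## E Proofs of Theorem 4.2 and Corollary 4.3

**Proof of Theorem 4.2.** On the noise path $U_0=V$, and
$$\nabla U_t(x)=\nabla V(x)+\sigma^{-2}DF(x)^\top\big[t\{F(x)-F(X)\}-\sigma W_t\big].$$
We may therefore take
$$L=CK^4\Big(1+\sup_{t\le1}|W_t|\Big),\qquad M_{t,t'}=2K^4\big(|t-t'|+|W_t-W_{t'}|\big).$$
Strong log-concavity gives $\mathbb E|X-\mathbb EX|^{16}\le Cd^8$. Thus Assumption 1 holds with $\Lambda=K^C\ge8K$.

Since $(1-\lambda)/8\ge\Lambda^{-1}$, Proposition 3.4 gives Assumption 2 with
$$p\le(\varepsilon/K)^{C_1}+2d\,(\varepsilon/K)^{1/(8c_1)}.$$
Theorem 4.1 applies when $C_1$ is large and $c_1$ is small. ∎

**Proof of Corollary 4.3.** Let $\nu_{\tau,x}(dw)\propto e^{-|x-w|^2/(2\tau)}\nu(dw)$. Its mean is $D_\tau(x)$, its covariance is $\tau\nabla D_\tau(x)$, and its third central moment is $\tau^2\nabla^2D_\tau(x)$. Also,
$$\partial_\tau D_\tau(x)=\frac1{2\tau^2}\operatorname{Cov}_{\nu_{\tau,x}}\big(w,\ |w|^2-2\langle x,w\rangle\big).$$
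Since $|w|\le K$ and $\tau\ge K^{-1}$, these formulas bound $\nabla^2V_\tau$ and $\nabla^3V_\tau$ by $K^C$, and $\partial_\tau\nabla V_\tau(x)$ by $K^C(1+|x|)$. For $\tau\ge2K^2$ they give $\nabla D_\tau\preceq I/2$ everywhere.

The increments of $X_t$ and $Y_t$ are Gaussian, so Assumption 1 holds with $\Lambda=(K/\varepsilon)^C$. By (2.2) and (4.1), $H_t\succeq(K\tau_1)^{-1}I$ with the required probability. Theorem 4.1 gives error $\varepsilon/2$ under exact initialization.

Finally, $\|\pi_{\tau_1}-N(0,\tau_1I)\|_{\rm TV}\le K/(2\sqrt{\tau_1})=\varepsilon/4$. The expected distance between the two associated posteriors is at most twice this number. The Gaussian initialization therefore adds at most $\varepsilon/2$ to the error. ∎

## F Proof of Theorem 5.1

We start from a tame map that leaves many signs undetermined, and append a very small measurement that scrambles those signs.

*Step 1. The common construction.* Write $x=(x^1,\dots,x^r)$ with $x^l\in\mathbb R^N$ and $d=rN$. Let $\operatorname{sgn}(x)\in\{\pm1\}^r$ list the signs of the first coordinates $x_1^l$. Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-1/2,1/2]$ and equals $1$ outside $(-1,1)$. Fix a smooth $\chi$ that equals $1$ on $[0,2]$ and vanishes on $[3,\infty)$.

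For a permutation $\Pi$ of $\{\pm1\}^r$, define
$$\Psi(x)=\prod_{l=1}^r\psi(100\,r\,x_1^l),\qquad F^\Pi(x)=\chi(|x|^2/d)\,\big(F^0(x),\ r^{-6}\Psi(x)\,\Pi(\operatorname{sgn}x)\big),$$
and take $\sigma=r^{-7}$. The second component is smooth, because $\Psi$ vanishes near every sign change. Before multiplication by $\chi$, its derivatives of order $j\le3$ have Hilbert–Schmidt norm at most $Cr^{-6+3j/2+1/2}\le C/r$. For both choices of $F^0$ below, Assumption 4 holds with $K=d^C$.

*Step 2. The base map for (i).* Take $N=\lceil\log^2r\rceil$ and $F^0(x)=(\mathcal Q_N(x^l))_{l\le r}$. Fix $\delta\in(0,1/2)$ with $\lambda(1-\delta)>1$. With probability at least $1-2re^{-c\delta^2N}$, every block satisfies $\big||X^l|^2/N-1\big|\le\delta$. On this event, for large $r$, equation (B.1) gives
$$G\succeq(1-\delta)I,\qquad\sum_aA_a^2\preceq\Big(1+\frac2N\Big)I,\qquad\Big|\sum_az_aA_a\Big|^2\le\frac{3|z|^2}N.$$
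Lemma 3.2 yields the stated tameness.

Let $\mathcal H$ be the $\sigma$-field generated by the blocks $X^l$, each up to sign. Given $\mathcal H$, the vector $\operatorname{sgn}X$ is uniform on $\mathcal C=\{\pm1\}^r$. Put $r_0=r$.

*Step 3. The base map for (ii).* Take $N=1$, $r=d$ and $\ell=\sqrt{\log d}$. Define
$$f(u)=\big(\sqrt{1+u^2},\ u\{1-\psi(u)\}\big),\qquad F^0(x)=\big(\ell f(x^l/\ell)\big)_{l\le d}.$$
We have $|f'|^2\ge1/5$ and $|f''|\le C$. Wherever $|x|^2<2d$, it follows that $G\succeq I/5$ and $\sum_aA_a^2\preceq C\ell^{-2}I$. Lemma 3.2 again yields the stated tameness.

Note that $f(-u)=f(u)$ for $|u|\ge1$. Let $\mathcal H$ be generated by all the $|X^l|$ and by the signs of those coordinates with $|X^l|<\ell$. Given $\mathcal H$, the vector $\operatorname{sgn}X$ is uniform on a subcube $\mathcal C$. The dimension of $\mathcal C$ is binomial with mean at least $c\sqrt{d/\log d}$. It exceeds $r_0:=d^{2/5}$ with probability $1-o(1)$.

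In both constructions, $F^0(X)$, $\Psi(X)$ and $|X|$ are $\mathcal H$-measurable.

*Step 4. An accurate sampler inverts $\Pi$.* Let $Y'$ be the second component of the data, and put $s^*=\operatorname{sgn}X$. The probability that $\Psi(X)\ne1$ is at most $1/100$. The noise is smaller than the amplitude $r^{-6}$ by a factor $r$. Hence, for large $r$,
$$\mathbb P\{\operatorname{sign}Y'=\Pi(s^*)\}\ge0.98.$$
If an algorithm has error at most $1/2$, its output $\hat X$ satisfies $\operatorname{sign}Y'=\Pi(\operatorname{sgn}\hat X)$ with probability at least $0.48$. Since $\Pi$ is injective,
$$\mathbb P(\operatorname{sgn}\hat X=s^*)\ge0.46. \tag{F.1}$$

*Step 5. Inversion requires many queries.* Choose $\Pi$ uniformly at random. A query at $x$ can be answered from the single value $\Pi(\operatorname{sgn}x)$. Condition on $\mathcal H$, the measurement noise, the randomness of the algorithm, and the value $T=\Pi(s^*)$. These determine $Y$. Under this conditioning, $s^*$ is uniform on $\mathcal C$, and $\Pi$ is uniform subject to $\Pi(s^*)=T$.

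Until $s^*$ is queried, the answers at new sign vectors form a uniformly random sequence of distinct values other than $T$. The law of this sequence does not depend on $s^*$. Run the algorithm with such a sequence as its answers. The sign vectors of its $Q$ queries and of its output are then independent of $s^*$, so they include $s^*$ with probability at most $(Q+1)/|\mathcal C|$. This run agrees with the actual run until $s^*$ is queried. Therefore
$$\mathbb P(\operatorname{sgn}\hat X=s^*)\le(Q+1)2^{-r_0}+o(1).$$
Together with (F.1), this gives $Q\ge2^{r_0-2}$ for large $d$. In case (i) we have $r_0\ge d/(2\log^2d)$, and in case (ii) we have $r_0=d^{2/5}$. Both claims follow. ∎

## References

Altmeyer, R. (2022). Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296.

Arnaudon, M., Thalmaier, A. and Wang, F.-Y. (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130.

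Bandeira, A. S., Boedihardjo, M. T. and van Handel, R. (2023). Matrix concentration inequalities and free probability. *Invent. Math.* 234.

Bandeira, A. S., Maillard, A., Nickl, R. and Wang, S. (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381.

Beltrán, C. and Pardo, L. M. (2011). Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.* 11.

Bohr, J. and Nickl, R. (2021). On log-concave approximations of high-dimensional posterior measures and stability properties in non-linear inverse problems. arXiv:2105.07835.

Bruna, J. and Han, J. (2024). Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745.

Chang, J., Duan, C., Jiao, Y., Li, R., Yang, J. Z. and Yuan, C. (2025). Provable diffusion posterior sampling for Bayesian inversion. arXiv:2512.08022.

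Fyodorov, Y. V. (2015). High-dimensional random fields and random matrix theory. *Markov Process. Related Fields* 21.

Guo, W., Tao, M. and Chen, Y. (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*.

Gupta, S., Jalal, A., Parulekar, A., Price, E. and Xun, Z. (2024). Diffusion posterior sampling is computationally intractable. *ICML*.

Hanke, M., Neubauer, A. and Scherzer, O. (1995). A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numer. Math.* 72.

Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. X. (2024). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075.

Kawar, B., Vaksman, G. and Elad, M. (2021). SNIPS: Solving noisy inverse problems stochastically. *NeurIPS*.

Lee, H., Lu, J. and Tan, Y. (2022). Convergence for score-based generative modeling with polynomial complexity. *NeurIPS*.

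Montanari, A. and Wu, Y. (2023). Posterior sampling in high dimension via diffusion processes. arXiv:2304.11449.

Nickl, R. and Wang, S. (2024). On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26.

Tropp, J. A. (2018). Second-order matrix concentration inequalities. *Appl. Comput. Harmon. Anal.* 44.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S. (2026). Global polynomial-time estimation in statistical nonlinear inverse problems via generalized stability. arXiv:2601.09007.

Xun, Z., Gupta, S. and Price, E. (2025). Posterior sampling by combining diffusion models with annealed Langevin dynamics. arXiv:2510.26324.

Zdeborová, L. and Krzakala, F. (2016). Statistical physics of inference: thresholds and algorithms. *Adv. Phys.* 65.
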